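\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dt}{\,d_\tau}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Minimax Rates for Learning Pairwise Interactions in Deep Attention Models: Depth Costs Half a Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
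\maketitle

\begin{abstract}
We determine how accurately the pairwise interaction of attention can be learned when only the input and the output of a deep residual network are observed. The network has $D$ weight-tied layers with step $T/D$ and identity values, with or without softmax normalization. The query--key matrix is unknown, and so is the activation, which is $\beta$-H\"older with $\beta>2$ and constant outside a bounded range of scores. From $M$ sequences of at least three possibly dependent tokens, the minimax rate is
\[
\Big(\min\{D,\,M^{\frac1{2\beta+2}}\}\big/M\Big)^{\frac{2\beta}{2\beta+1}} .
\]
The bounds match without logarithmic factors, for every fixed $T$, and uniformly in the depth and in a polynomially growing embedding dimension. At infinite depth the rate is $M^{-2\beta/(2\beta+2)}$, that of an inverse problem which loses half a derivative. With only two tokens it is $M^{-2\beta/(2\beta+3)}$.
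\end{abstract}

\section{Introduction}

A stack of attention layers with residual connections is an interacting particle system (IPS). The tokens are the particles and depth is time \cite{sander,glpr}. The system is driven by a pairwise interaction $g(x,y)=\phi(x^\top Ay)$, and a basic statistical question is how much data is needed to learn it.

Zucker, Wang, Lu and Seroussi \cite{source} answered this question for one layer without normalization. They showed that the minimax rate is $M^{-2\beta/(2\beta+1)}$ up to logarithms, where $\beta$ is the smoothness of $\phi$. They left residual connections open, and they suspected that softmax normalization does not affect the rate. One layer reveals the velocities of the particles, which are linear in $g$. A deep network reveals only their final positions. The observation is then nonlinear in $g$, and $g$ is evaluated at hidden states that depend on $g$ itself. Even identifiability is in doubt, since a vector field is in general not determined by its time-$T$ map \cite{ss}.

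We solve the problem at every depth for weight-tied networks with identity values and saturating activations. The single-layer exponent does not survive. Our contributions are as follows.
\begin{itemize}[leftmargin=8mm]
\item We prove a \emph{coercivity inequality through depth} (Lemma~\ref{lem:coer}). The input--output map determines the attention weights, with a sharp stability estimate that is uniform in the number of layers. No smallness of $T$ is needed, and the tokens need not be exchangeable or conditionally independent.
\item We find the minimax rate up to constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}). With $N\ge3$ tokens, reaching error $\epsilon$ through $D$ layers takes
\[
M\asymp\epsilon^{-2-1/\beta}\,\min\{D,\epsilon^{-1/\beta}\}
\]
sequences. The cost of depth is linear at first and then stops growing. The answer is the same with and without softmax normalization.
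\item We show that context changes the exponent. At infinite depth, two tokens lose a full derivative, and a third token recovers half of it.
\end{itemize}

The mechanism is as follows. Perturb $\phi$ by an oscillation of wavelength $\delta$. As a score $x^\top Ay$ moves through the layers, the oscillation averages out and its effect shrinks by a factor $\delta$. Near a \emph{turning point}, where the score reverses direction, it stays within one wavelength for a time $\sqrt\delta$, and the factor is only $\sqrt\delta$. A third token can create a turning point at any prescribed score. Finally, $D$ discrete layers sample the oscillation only $D$ times, which leaves a factor of at least $D^{-1/2}$.

\subsection{Related works}

\textbf{Inference in attention models.} The closest works are \cite{source} and its extension to many heads and value matrices \cite{multi}. Both treat a single unnormalized layer and match their bounds up to logarithms. Recovery thresholds for the weights of deep attention with a known activation are computed in \cite{troiani}. Standard and looped transformers are analyzed as estimators of a regression function in \cite{lai,tian}. Our target is the interaction inside the network.

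\textbf{Inference for particle systems and differential equations.} Interaction kernels are learned from positions and velocities in \cite{lztm}, and the sharp rate in the corresponding regression model is proved in \cite{wsl}. For general H\"older vector fields, Sch\"otz and Siebel \cite{ss} show that observations at a fixed time lag leave an error that does not vanish, even without noise. With an optimally shrinking lag their rates lose one derivative. Our lag is fixed and arbitrary, so both consistency and the smaller loss come from the structure of attention.

\textbf{Averaging and inverse problems.} Half a derivative is the classical gain in velocity averaging \cite{glps} and in X-ray transforms \cite{natterer,fsu}. Averaging lemmas in discrete time appear in \cite{bd}. Our lower bound uses an estimate of this type. Our upper bound needs a converse, along the discrete orbits of an unknown field of finite smoothness. We also borrow the use of high-velocity probes from inverse scattering \cite{ew}, and the transport of information along commuting maps from dynamics \cite{kopell}. The estimator follows the testing approach of Le Cam and Birg\'e \cite{birge}, with median-of-means tests \cite{lm}.

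\paragraph{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\sigma_j$ for the $j$-th largest singular value, $\widehat f$ for the unitary Fourier transform, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The rows $X_i$ of $X\in\R^{N\times d}$ are treated as column vectors. Constants $c,C,M_0$ may depend on $N,T$ and on the parameters $r,\beta,L,b,\bar a,\kappa,K$ introduced below. They never depend on $M$, $D$ or $d$.

\section{Problem formulation}

\paragraph{Model setup and learning task.} For $g=g_{\phi,A}$, defined by $g(x,y)=\phi(x^\top Ay)$, the attention matrix $W_g(X)$ has zero diagonal and off-diagonal entries given by one of
\[
\text{(U)}\quad W_g(X)_{ij}=\frac{g(X_i,X_j)}{N-1},\qquad\qquad
\text{(S)}\quad W_g(X)_{ij}=\frac{g(X_i,X_j)}{\sum_{l\ne i}g(X_i,X_l)} .
\]
Put $F_g(X)=W_g(X)X$. Fix $T>0$. A network of depth $D\ge T$ has step $\tau=T/D\le1$ and applies the layer $X\mapsto X+\tau F_g(X)$ a total of $D$ times. We allow $D=\infty$, which means $\tau=0$ and $\dot X=F_g(X)$.

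To treat both cases together, let $\TT=\{0,\tau,\dots,T\}$ and $\int_0^tf(s)\dt s=\tau\sum_{s\in\TT,\,s<t}f(s)$. For $\tau=0$ these are $[0,T]$ and the usual integral. The state at time $t\in\TT$ is
\begin{equation}\label{eq:flow}
\Phi^g_t(X)=X+\int_0^tF_g(\Phi^g_s(X))\dt s .
\end{equation}
We observe $M$ independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=d^{-1/2}\,\Phi_T^{g_\star}(X)+\eta .
\end{equation}
The factor $d^{-1/2}$ gives the output tokens length of order one. No intermediate state is observed.

\paragraph{Connection to self-attention.} Normalization (U) is the one used in \cite{source,multi}. Normalization (S) is softmax with logits $\log\phi(X_i^\top AX_j)$. Equation \eqref{eq:flow} is the weight-tied dynamics of \cite{sander,glpr} with identity values and a general activation. As in \cite{source}, a token does not attend to itself.

\paragraph{Goal of this study.} We seek the minimax risk for the attention weights,
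\[
\cL(g,\tilde g)^2=\E\,|W_g(X)-W_{\tilde g}(X)|^2 .
\]
Under (U) this equals $\frac N{N-1}\|g-\tilde g\|^2_{L^2_\rho}$, where $\rho$ is the law of a random pair of distinct tokens, so it is the loss of \cite{source}. Under (S) it ignores a constant factor in $g$, which cannot be identified. We consider two cases, each with an attenuation factor $\gamma(\delta)$ and a resolution $\delta_M$:
\begin{align*}
&\textbf{Case I: } N\ge3,\ \text{(U) or (S)},\ T\le D\le\infty; &&\gamma(\delta)=\sqrt{\tau+\delta}, &&\delta_M=(D_M/M)^{\frac1{2\beta+1}};\\
&\textbf{Case II: } N=2,\ \text{(U)},\ D=\infty; &&\gamma(\delta)=\delta, &&\delta_M=M^{-\frac1{2\beta+3}} .
\end{align*}
Here $D_M=\min\{D,M^{1/(2\beta+2)}\}$. In Case I we have $\tau+\delta_M\asymp1/D_M$. Hence, in both cases,
\begin{equation}\label{eq:balance}
M\,\delta_M^{2\beta+1}\,\gamma(\delta_M)^2\asymp1 .
\end{equation}

\subsection{Assumptions on the data distribution}

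\begin{assumption}[Tokens]\label{as:X}
For every $k\le4r+1$ and every $O\in\R^{d\times k}$ with orthonormal columns, $XO$ has a density $p_O$ on $\R^{N\times k}$ with
$K^{-1}e^{-K|Z|^2}\le p_O(Z)\le Ke^{-|Z|^2/K}$.
\end{assumption}

This holds for all centered Gaussian laws on $\R^{Nd}$ whose covariance has spectrum in a fixed compact subset of $(0,\infty)$, and for their mixtures. The tokens may thus be anisotropic and correlated in a position-dependent way.

\begin{assumption}[Noise]\label{as:eta}
The noise is centered and independent of $X$, and
\begin{enumerate}[label=(B\arabic*),nosep]
\item $\E\langle v,\eta\rangle^2\le K|v|^2$ for all $v$;
\item $D_{\rm KL}(\mathrm{Law}(\eta+v)\,\|\,\mathrm{Law}(\eta))\le K|v|^2$ for all $v$.
\end{enumerate}
\end{assumption}

\subsection{Function classes}

\begin{definition}[Activations]
Let $\beta>2$, $L>0$, $0<b<1$ and $l=\lceil\beta\rceil-1$. The class $\cF$ consists of the functions $\phi:\R\to[b,1]$ that are constant on $(-\infty,-1]$ and on $[1,\infty)$ and satisfy $|\phi^{(l)}(u)-\phi^{(l)}(u')|\le L|u-u'|^{\beta-l}$ on $\R$.
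\end{definition}

The two limiting values are unknown and may differ. For unbounded tokens, saturation plays the role of the compact score range in \cite{source}. Softmax with smoothly clipped logits is an example. We assume neither monotonicity nor that $\phi$ is far from a constant.

\begin{definition}[Matrices and targets]
The class $\cA$ consists of the $A\in\R^{d\times d}$ with $\operatorname{rank}A\le r$, $\|A\|_{\rm op}\le\bar a$ and $\sigma_5(A+A^\top)\ge\kappa>0$. We assume it is nonempty and put $\cG=\{g_{\phi,A}:\phi\in\cF,\ A\in\cA\}$.
\end{definition}

For $r\ge3$ and $d\ge5$, a generic matrix of rank $r$ has $\sigma_5(A+A^\top)>0$. By Weyl's inequality, every $A\in\cA$ has $\sigma_3(A)\ge\kappa/2$.

\section{Upper bound}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:X} and (B1) hold, $M\ge M_0$, and $rd\log M\le1/\delta_M$. In Cases I and II there is an estimator $\widehat g_M$ such that
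\[
\sup_{g_\star\in\cG}\E\,\cL(\widehat g_M,g_\star)^2\le C\,\delta_M^{2\beta}.
\]
\end{theorem}

The estimator covers $\cG$ by cells of radius $\delta_M^\beta$. It compares each pair of distant cells by a linear statistic and returns the center of a cell that wins all its comparisons. The construction and the proof are in Appendix~\ref{app:est}.

\begin{remark}
The estimator uses the law of $X$, and we do not claim that it is computationally efficient. The constant $C$ comes from a compactness argument, so its dependence on $N$, $r$ and $T$ is not quantified.
\end{remark}

The proof has to overcome three difficulties that are absent for one layer.
\begin{enumerate}[leftmargin=8mm]
\item \emph{Hidden layers.} Errors made in different layers may cancel. We use inputs with one large token, which drives all scores into saturation. There the dynamics is linear and can be read off from the output. A layer commutes with the whole network, so this information can be carried back to the first layers.
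\item \emph{Averaging along trajectories.} We then control only time integrals of $g-\tilde g$, and differentiating them would lose a full derivative. We use a third token to stop the scores of the first two, under both candidate matrices at once. Near such inputs we prove a converse averaging lemma that is uniform in $\tau$.
\item \emph{Size of the cells.} The separation $\gamma\delta^\beta$ that we can guarantee between the outputs of distant cells may be much smaller than the radius $\delta^\beta$ of a cell. The usual analysis of least squares then loses the rate. We show that the outputs of a cell form an almost convex set, so that distant cells are still separated by a hyperplane.
\end{enumerate}

The first two points give the next lemma, which is the core of the paper. For $A,\tilde A\in\cA$, let $O\in\R^{d\times k}$, $k\le4r$, be an orthonormal basis of the span of their row and column spaces.

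\begin{lemma}[Coercivity through depth]\label{lem:coer}
Suppose Assumption~\ref{as:X} holds. In Cases I and II there are constants $C,R$ such that, for all $g=g_{\phi,A}$ and $\tilde g=g_{\tilde\phi,\tilde A}$ in $\cG$ and all $\delta\in(0,1]$,
\[
\cL(g,\tilde g)\le\frac C{\gamma(\delta)}\Big(\frac1d\,\E\Big[\one_{\{|XO|\le R\}}\big|\Phi_T^g(X)-\Phi_T^{\tilde g}(X)\big|^2\Big]\Big)^{1/2}+C\delta^\beta .
\]
In particular, $\Phi^g_T=\Phi^{\tilde g}_T$ implies $W_g=W_{\tilde g}$.
\end{lemma}

\section{Lower bound}

The lower bound holds even when $A$ is known. We perturb the constant activation $a=(1+b)/2$. Fix a nonzero $\Psi\in C_c^\infty(0,1)$. For $\delta\le1/2$ and $c_0\le1$, put $\bar K=\lfloor1/(2\delta)\rfloor$ and
\begin{equation}\label{eq:bumps}
h_\nu(u)=c_0\delta^\beta\sum_{l=0}^{\bar K-1}\nu_l\,\Psi'\Big(\frac{u-1/2}\delta-l\Big),\qquad\nu\in\{0,1\}^{\bar K}.
\end{equation}
For small $c_0$ we have $a+h_\nu\in\cF$. Write $g_\nu=g_{a+h_\nu,A}$. The next lemma shows that the network attenuates these perturbations by the factor $\gamma(\delta)$. Both results of this section are proved in Appendix~\ref{app:lower}.

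\begin{lemma}[Attenuation]\label{lem:atten}
Suppose Assumption~\ref{as:X} holds and $A\in\cA$. In Case II suppose also that $A$ is symmetric positive semidefinite. Then, with constants independent of $c_0$, $\delta$ and $\nu$,
\[
\frac1d\,\E\big|\Phi_T^{g_\nu}(X)-\Phi_T^{g_0}(X)\big|^2\le C\big(c_0^2\,\gamma(\delta)^2\delta^{2\beta}+e^{-c/\delta}\big).
\]
\end{lemma}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose Assumptions~\ref{as:X} and (B2) hold, and let $A$ be as in Lemma~\ref{lem:atten}. For $M\ge M_0$,
\[
\inf_{\widehat g}\ \sup_{\phi\in\cF}\ \E\,\cL(\widehat g,g_{\phi,A})^2\ge c\,\delta_M^{2\beta},
\]
where the infimum is over all estimators.
\end{theorem}

For $r\ge5$ the class $\cA$ contains a symmetric positive semidefinite matrix. Under the dimension condition of Theorem~\ref{thm:upper}, the minimax risk over $\cG$ therefore has the following orders.
\[
\renewcommand{\arraystretch}{1.5}
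\begin{array}{c|c|c}
N\ge3,\ D\le M^{\frac1{2\beta+2}}&N\ge3,\ D\ge M^{\frac1{2\beta+2}}&N=2,\ D=\infty,\ \text{(U)},\ r\ge5\\\hline
(D/M)^{\frac{2\beta}{2\beta+1}}&M^{-\frac{2\beta}{2\beta+2}}&M^{-\frac{2\beta}{2\beta+3}}
\end{array}
\]

\section{Conclusions}

In the networks studied here, $D$ layers reduce the effective sample size from $M$ to $M/D$ until the depth reaches $M^{1/(2\beta+2)}$. Further layers cost nothing more. Softmax normalization and dependence between tokens leave the rate unchanged, and the exponent is free of the dimension at every depth.

Several extensions remain open, including untied layers, layer normalization, non-saturating activations, smoothness $\beta\le2$, and growing $T$. General value matrices will need a further assumption. Indeed, with a value matrix satisfying $V^2=-\omega^2I$, normalization (U) and $D=\infty$, two constant activations $a,\tilde a$ have the same input--output map whenever $\omega T(a-\tilde a)=2\pi(N-1)$.

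\appendix

\section{Appendix: basic properties of the network}

Under either normalization, the off-diagonal weights lie in $[b/(N-1),1]$ and the row sums are at most one. Gr\"onwall's inequality holds for $\dt s$ with constants independent of $\tau$. Fix $\beta_0$ with $2<\beta_0<\min\{\beta,3\}$.

\begin{lemma}\label{lem:basic}
The following hold uniformly in $g=g_{\phi,A}\in\cG$, in $\tau$ and in $t\in\TT$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=8mm]
\item $\Phi_t^g(X)=\Gamma_tX$ for an $N\times N$ matrix $\Gamma_t=\Gamma_t(\phi,U)$, where $U=XAX^\top$. Its entries are at most $e^T$. Its diagonal entries are at least $1$, and the others are at least $bt/(N-1)$.
\item Let $d\le4r$. On any fixed ball, $F_g$ is bounded in $C^\beta$ and $\Phi^g_t$ is bounded in $C^{\beta_0}$. There is $\tau_0>0$, depending on the ball, such that $\Phi_t^g$ is uniformly bi-Lipschitz on it for $\tau\le\tau_0$.
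\item Let $U$ range over a bounded set. Then $|\Gamma_T(\phi,U)-\Gamma_T(\phi,\tilde U)|\le C|U-\tilde U|$ for every $\tilde U$. There is a linear map $\mathcal D_{\phi,U}$ such that, whenever $\phi+h\in\cF$,
\[
|\Gamma_T(\phi+h,U)-\Gamma_T(\phi,U)-\mathcal D_{\phi,U}h|\le C\|h\|_\infty\|h\|_{C^1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $W_g(X)=\mathcal W_\phi(U)$. Then
\begin{equation}\label{eq:Gamma}
\Gamma_t=I+\int_0^t\mathcal W_\phi(\Gamma_sU\Gamma_s^\top)\,\Gamma_s\dt s .
\end{equation}
The weights are nonnegative, so $\Gamma_t\ge I+\int_0^t\mathcal W_\phi\dt s$ entrywise. The row sums of $\Gamma_t$ are at most $e^t$.

(b) By (a), trajectories stay in a fixed ball. Differentiate \eqref{eq:flow} and apply Gr\"onwall's inequality in turn to the first derivative, the second derivative, and the H\"older increments of the second derivative. One layer changes distances by a factor between $1-C\tau$ and $1+C\tau$. This gives the last claim for small $\tau>0$, and for $\tau=0$ it is Gr\"onwall's inequality again.

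(c) The map $\mathcal W_\phi$ is bounded and globally Lipschitz, and
$|\Gamma U\Gamma^\top-\tilde\Gamma\tilde U\tilde\Gamma^\top|\le C|U||\Gamma-\tilde\Gamma|+C|U-\tilde U|$.
Gr\"onwall's inequality gives the first claim. It also gives $\Delta_t:=\Gamma_t(\phi+h,U)-\Gamma_t(\phi,U)=O(\|h\|_\infty)$. If $u$ and $u^h$ denote the same score along the two trajectories, then
\[
(\phi+h)(u^h)-\phi(u)=h(u)+\phi'(u)(u^h-u)+O(\|h\|_\infty\|h\|_{C^1}).
\]
The weights are smooth functions of the activation values in $[b,1]$. By \eqref{eq:Gamma}, $\Delta_t$ therefore solves, up to an error of this order, a linear equation whose coefficients depend only on $(\phi,U)$ and whose forcing is linear in $h$. Let $\mathcal D_{\phi,U}h$ be the exact solution of that equation at time $T$, and apply Gr\"onwall's inequality once more.
\end{proof}

By (a), if the range of $O$ contains the row and column spaces of $A$, then $\Phi_t^g(X)O$ is the state of the network with matrix $O^\top AO$ and input $XO$. Together with the next lemma, this removes the dependence on $d$.

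\begin{lemma}\label{lem:mom}
Let $O\in\R^{d\times k}$ have orthonormal columns, $k\le4r$, and $Z=XO$. Let $\Gamma$ be an $N\times N$ matrix depending only on $Z$. On $\{|Z|\le R\}$, with constants depending on $R$,
\[
\E[\,|\Gamma X|^2\mid Z]\ge cd\,|\Gamma Z|^2,\qquad
\E[\,|\Gamma X|^2|X|^2\mid Z]\le Cd\;\E[\,|\Gamma X|^2\mid Z].
\]
\end{lemma}

\begin{proof}
This is trivial if $d=k$. Otherwise complete $O$ to an orthonormal basis by $d-k\ge cd$ vectors $o$. By Assumption~\ref{as:X}, the conditional density of each $Xo\in\R^N$ lies between $ce^{-C|x|^2}$ and $Ce^{-c|x|^2}$. Hence $\E[|\Gamma X|^2\mid Z]\ge cd|\Gamma|^2$ and $\E[|X|^4\mid Z]\le Cd^2$. Both claims follow.
\end{proof}

\section{Appendix: upper bound proofs}

\subsection{Auxiliary lemmas for coercivity}

Until the end of Appendix~\ref{app:coer} we work in dimension $k\le4r$. That is, we replace $X,A,\tilde A$ by $XO,O^\top AO,O^\top\tilde AO$. Note that $k\ge5$. Write
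\[
\tilde A=\lambda A+\theta B,\qquad|B|=1,\quad\operatorname{tr}(A^\top B)=0,\quad\theta\ge0 .
\]
With the uniform norm on activations, the admissible tuples $p=(A,B,\lambda,\theta,\phi,\tilde\phi)$ form a compact set $\mathcal P$. Let $F,\Phi_t$ belong to $g$ and $\tilde F,\tilde\Phi_t$ to $\tilde g$. Put $H=F-\tilde F$ and
\[
z(X)=(X_1^\top AX_2,\ X_1^\top BX_2),\qquad v(X)=\nabla z(X)F(X),\qquad
\eps_R^2=\int_{|X|\le R}|\Phi_T-\tilde\Phi_T|^2dX .
\]
Both $g(X_1,X_2)$ and $\tilde g(X_1,X_2)$ are functions of $z=(u,w)$, and $v$ is the velocity of $z$.

There is a vector $\zeta$ for which $A^\top\zeta$ and $B^\top\zeta$ are independent. Otherwise $B^\top\zeta=c(\zeta)A^\top\zeta$ whenever $A^\top\zeta\ne0$. If $A^\top\zeta_1$ and $A^\top\zeta_2$ are independent, then considering $\zeta_1+\zeta_2$ gives $c(\zeta_1)=c(\zeta_2)$. For fixed $\zeta_1$ such $\zeta_2$ are dense, so $B$ would be a multiple of $A$. The same argument applies without transposes.

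\begin{lemma}[Turning configurations]\label{lem:turn}
Let $N\ge3$, $p\in\mathcal P$ and $z_*\in\R^2$. There are a vector $e$, with $e^\top Ae\ne0$ and $e^\top\tilde Ae\ne0$, and a configuration with the following property. For all large $\Lambda$, adding $\Lambda e$ to its third token gives a configuration $X^\circ$ at which
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $z=z_*$, $v=0$, and the differential of $(z,v)$ is onto $\R^4$;
\item $|X_1^\top AX_j|>1$ and $|X_1^\top\tilde AX_j|>1$ for all $j\ge3$, and $X_4=\dots=X_N$;
\item $X_2$, $X_3$ and, if $N\ge4$, $X_4$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\zeta$ as above and let $\Pi=\operatorname{span}(A^\top\zeta,B^\top\zeta)$. Note that $\tilde A^\top\zeta\ne0$. Restriction to a subspace of codimension two lowers the rank of a quadratic form by at most four. So the forms of $A$ and $\tilde A$ are both nonzero on $\Pi^\perp$, and some $e_0\in\Pi^\perp$ has $e_0^\top Ae_0\ne0$ and $e_0^\top\tilde Ae_0\ne0$.

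The solutions $\xi$ of $(\zeta^\top A\xi,\zeta^\top B\xi)=z_*$ form a translate of $\Pi^\perp$. Choose one outside $\R e_0$ and add to it a large multiple of $e_0$ of suitable sign. We obtain a solution with
\[
e_0^\top A\xi>0,\qquad\xi^\top Ae_0>0,\qquad e_0^\top\tilde A\xi\ne0 .
\]
Choose $f$ so that $\xi,e_0,f$ are independent, $\zeta^\top Af\ne0$ and $\zeta^\top\tilde Af\ne0$. For $\mu>0$, set
\[
X_1=\mu\zeta,\qquad X_2=\xi/\mu,\qquad X_4=\dots=X_N=f .
\]
As long as $X_3$ satisfies
\begin{equation}\label{eq:signs}
X_1^\top AX_3<-1,\qquad X_2^\top AX_3>1,
\end{equation}
the first two rows of $W_g$ do not depend on $X_3$. Let $c_1,c_2\in[b/(N-1),1]$ be the values that \eqref{eq:signs} prescribes for $(W_g)_{13}$ and $(W_g)_{23}$. In this region $v$ is affine in $X_3$:
\begin{equation}\label{eq:affine}
v=v_0+(n_A^\top X_3,\ n_B^\top X_3),\qquad n_G:=c_1GX_2+c_2G^\top X_1 .
\end{equation}

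As $\mu\to\infty$ we have $n_G/(c_2\mu)\to G^\top\zeta$. Hence $n_A,n_B$ become independent, and the projection $e$ of $e_0$ onto their orthogonal complement tends to $e_0$. Fix $\mu$ so large that (ii) holds for $j\ge4$ and that $e$ satisfies all the strict inequalities and independence conditions imposed on $e_0$. For $G=A$ and $G=\tilde A$ we have $n_G^\top e=0$, that is, $c_2X_1^\top Ge=-c_1e^\top GX_2$. Therefore
\[
X_1^\top Ae<0,\qquad X_1^\top\tilde Ae\ne0,\qquad X_2^\top Ae>0 .
\]
Choose $y$ with $v_0+(n_A^\top y,n_B^\top y)=0$, and let $X_3=y+\Lambda e$. For large $\Lambda$ this gives \eqref{eq:signs}, (ii) and (iii), and $v=0$ by \eqref{eq:affine}. Finally, $\partial z/\partial X_2$ is onto, $\partial z/\partial X_3=0$, and $\partial v/\partial X_3$ is onto. This proves (i).
\end{proof}

\begin{lemma}[Access to the hidden layers]\label{lem:escape}
Fix $p^\circ\in\mathcal P$, $t_1\in(0,T]$, and a vector $e$ with $e^\top Ae\ne0$ and $e^\top\tilde Ae\ne0$ at $p^\circ$. Suppose that, as $\Lambda\to\infty$, one token of $X^\circ$ is $\Lambda e+O(1)$ and the others are $O(1)$. Let $\Omega$ be the unit ball about $X^\circ$. For each large $\Lambda$ there are $\tau_0,R,C>0$ such that, for all $p$ near $p^\circ$:
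\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item if $\tau\le\tau_0$, then $I_t:=\int_0^tH\circ\Phi_s\dt s$ satisfies $\|I_t\|_{L^2(\Omega)}\le C\eps_R$ for all $t\in\TT$;
\item if $N\ge3$ and $\tau\ge t_1$, then $\|H\|_{L^2(\Omega)}\le C\eps_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: A region of linear dynamics.} Let $\sigma,\tilde\sigma$ be the signs of $e^\top Ae$ and $e^\top\tilde Ae$, and put
\[
\cK=\{X:\ \sigma X_i^\top AX_j>1\text{ and }\tilde\sigma X_i^\top\tilde AX_j>1\text{ for all }i,j\}.
\]
Score matrices evolve by $U\mapsto\Gamma_tU\Gamma_t^\top$, with $\Gamma_t\ge I$ entrywise. So $\cK$ is invariant under both networks. For inputs in $\Omega$ and $t\ge t_1$, Lemma~\ref{lem:basic}(a) shows that every token of either network equals $c_i\Lambda e+O(1)$, with $c_i$ bounded above and below. Thus $\Phi_t(\Omega)$ and $\tilde\Phi_t(\Omega)$ lie in $\cK$ once $\Lambda$ is large.

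Let $J=(\one\one^\top-I)/(N-1)$. Let $\Gamma_t^a=(I+\tau aJ)^{t/\tau}$, or $\Gamma_t^a=e^{taJ}$ if $\tau=0$. On $\cK$ we have $\Phi_t(X)=\Gamma_t^aX$ and $\tilde\Phi_t(X)=\Gamma_t^{\tilde a}X$. Here $(a,\tilde a)=(\phi(\sigma),\tilde\phi(\tilde\sigma))$ under (U), and $a=\tilde a=1$ under (S). The set $\cK$ contains the unit ball about $\Lambda\one e^\top$, so $|\Gamma_T^a-\Gamma_T^{\tilde a}|\le C\eps_R$ for large $R$. The eigenvalue of $\Gamma^a_T$ on $\one$ has derivative at least $T$ in $a$. Hence $|a-\tilde a|\le C\eps_R$, and
\begin{equation}\label{eq:cone}
|\Gamma_t^a-\Gamma_t^{\tilde a}|\le C\eps_R\qquad\text{for all }t\in\TT .
\end{equation}

\textbf{Step 2: Proof of (a).} The map $\Phi_t$ commutes with $\Phi_T$, and $\tilde\Phi_t$ commutes with $\tilde\Phi_T$. Therefore
\[
\tilde\Phi_T\circ\Phi_t-\tilde\Phi_T\circ\tilde\Phi_t
=(\tilde\Phi_T-\Phi_T)\circ\Phi_t+(\Phi_t-\tilde\Phi_t)\circ\Phi_T+(\tilde\Phi_t\circ\Phi_T-\tilde\Phi_t\circ\tilde\Phi_T).
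\]
Take $R$ so that all points involved have norm at most $R$, and take $\tau_0$ from Lemma~\ref{lem:basic}(b). Each term on the right has $L^2(\Omega)$ norm at most $C\eps_R$. For the first term, change variables by the bi-Lipschitz map $\Phi_t$. For the second, use $\Phi_T(\Omega)\subset\cK$ and \eqref{eq:cone}. For the third, use that $\tilde\Phi_t$ is Lipschitz. Since $\tilde\Phi_T$ is bi-Lipschitz, we get $\|\Phi_t-\tilde\Phi_t\|_{L^2(\Omega)}\le C\eps_R$. The claim follows from
\[
I_t=\Phi_t-\tilde\Phi_t-\int_0^t(\tilde F\circ\Phi_s-\tilde F\circ\tilde\Phi_s)\dt s .
\]

\textbf{Step 3: Proof of (b).} Now the first layer of either network already maps $\Omega$ into $\cK$. On $\Omega$,
\[
\Phi_T-\tilde\Phi_T=\tau\,\Gamma^a_{T-\tau}H+(\Gamma^a_{T-\tau}-\Gamma^{\tilde a}_{T-\tau})\tilde\Phi_\tau .
\]
The symmetric matrix $I+\tau aJ$ has eigenvalues at least $1-\tau/2$, so $\Gamma^a_{T-\tau}$ has a bounded inverse. Apply \eqref{eq:cone}.
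\end{proof}

\begin{lemma}[A bilinear estimate]\label{lem:kernel}
Let $1<\alpha<2$, and let $q\in C^\alpha(\R^2\times\R^2)$ be supported in a fixed bounded set. For $|s|\le1$ and real $f\in L^2(\R^2)$,
\[
\Big|\iint q(z,v)f(z)f(z+sv)\,dz\,dv\Big|\le C\|q\|_{C^\alpha}\int|\widehat f(\omega)|^2\langle s\omega\rangle^{-\alpha}d\omega .
\]
\end{lemma}

\begin{proof}
The case $s=0$ is clear, so let $s\neq0$ and $\|q\|_{C^\alpha}=1$. Mollify $q$ with an even, compactly supported kernel at the scales $2^{-j}$ and take differences. This gives $q=\sum_{j\ge0}q_j$, with supports in a fixed bounded set and $\|\nabla^mq_j\|_\infty\le C2^{j(m-\alpha)}$ for $m\le2$. The form belonging to $q_j$ has kernel $K_j(z,z')=s^{-2}q_j(z,(z'-z)/s)$.

Let $\epsilon=|s|2^{-j}$, $f_0=(1-\epsilon^2\Delta)^{-1}f$ and $f_1=-\epsilon\nabla f_0$. Then
\[
f=f_0+\epsilon\operatorname{div}f_1,\qquad\|f_0\|_2^2+\|f_1\|_2^2=\int|\widehat f|^2\langle\epsilon\omega\rangle^{-2}d\omega .
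\]
Substitute this for both copies of $f$ and integrate by parts. The resulting kernels $K_j$, $\epsilon\nabla_zK_j$, $\epsilon\nabla_{z'}K_j$ and $\epsilon^2\nabla_z\nabla_{z'}K_j$ are bounded by $C2^{-j\alpha}s^{-2}\one_{\{|z-z'|\le C|s|\}}$. By Young's inequality, the $j$-th form is at most $C2^{-j\alpha}\int|\widehat f|^2\langle2^{-j}s\omega\rangle^{-2}d\omega$. Finally, $\sum_j2^{-j\alpha}\langle2^{-j}x\rangle^{-2}\le C\langle x\rangle^{-\alpha}$.
\end{proof}

\begin{lemma}[Converse averaging]\label{lem:avg}
Suppose that Lemma~\ref{lem:turn}(i) holds at $X^\circ$ for the parameter $p^\circ$, and let $\Omega'$ be a ball about $X^\circ$. There are a disc $\cZ$ about $z_*$ and $t_0,c>0$ with the following property. For all $p$ near $p^\circ$, all $\tau$, all $t\in\TT\cap(0,t_0]$ and all continuous real $f$ supported in $\cZ$,
\[
\int_{\Omega'}\Big|\int_0^tf(z(\Phi_sX))\dt s\Big|^2dX\ \ge\ c\int|\widehat f(\omega)|^2\,m_t(\omega)\,d\omega,\qquad
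m_t(\omega):=t\big(\tau+\min\{t,|\omega|^{-1}\}\big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Coordinates.} Complete the map $(z,v)$ of $p^\circ$ by linear coordinates $y$ to a chart $\Xi^\circ=(z,v,y)$ at $X^\circ$. Shrink $\Omega'$ so that every map $C^1$-close to $\Xi^\circ$ on $\Omega'$ is a diffeomorphism onto its image. Choose a smooth function $\chi=\chi_1(z)\chi_2(v)\chi_3(y)$, with nonnegative factors, that is compactly supported in $\Xi^\circ(\Omega')$. We require $\chi_1=1$ on a disc $\cZ$ about $z_*$, $\chi_2(0)>0$ and $\int\chi_3=1$. The weight $\varpi=(\chi\circ\Xi^\circ)|\det\nabla\Xi^\circ|$ is bounded, compactly supported in $\Omega'$, and of class $C^{\beta_0-1}$. It suffices to prove the inequality with $\varpi\,dX$ in place of $dX$.

\textbf{Step 2: The law of two positions.} Since $z$ is quadratic, $z(X+\tau F)=z(X)+\tau v^\tau(X)$, where $v^\tau=\nabla z(X+\tau F/2)F$. For $s,s'\le t$, let $v_{s,s'}$ be the $d_\tau$-average of $v^\tau\circ\Phi_\sigma$ over $\sigma$ between $s$ and $s'$, and let $v_{s,s}=v^\tau\circ\Phi_s$. Then, exactly,
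\[
z\circ\Phi_{s'}=z\circ\Phi_s+(s'-s)\,v_{s,s'} .
\]
The maps $\Xi=(z\circ\Phi_s,v_{s,s'},y)$ are bounded in $C^{\beta_0}$. Since $\tau\le t\le t_0$, they converge uniformly to $\Xi^\circ$ as $t_0\to0$ and $p\to p^\circ$. By interpolation they also converge in $C^2$. The image of $\varpi\,dX$ under $\Xi$ has density $(\varpi/|\det\nabla\Xi|)\circ\Xi^{-1}$. These densities are bounded in $C^{\beta_0-1}$ and converge uniformly to $\chi$. So they converge in $C^\alpha$ for a fixed $\alpha\in(1,\beta_0-1)$.

Integrate out $y$. For any $\epsilon>0$, if $t_0$ and the neighborhood of $p^\circ$ are small enough, then $(z\circ\Phi_s,v_{s,s'})$ has density $\chi_1\chi_2+q_{s,s'}$ with $\|q_{s,s'}\|_{C^\alpha}\le\epsilon$. Expanding the square, the weighted integral equals
\[
\int_0^t\!\!\int_0^t\iint(\chi_1\chi_2+q_{s,s'})(z,v)\,f(z)\,f(z+(s'-s)v)\,dz\,dv\dt s\dt s' .
\]

\textbf{Step 3: The main term.} Since $\chi_1f=f$, Plancherel's identity shows that $\chi_1\chi_2$ contributes
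\[
\int|\widehat f(\omega)|^2\int\chi_2(v)\Big|\int_0^te^{is\,\omega\cdot v}\dt s\Big|^2dv\,d\omega .
\]
Call $x\in\R$ resonant if it is within $1/t$ of $(2\pi/\tau)\mathbb Z$, or of $0$ when $\tau=0$. For resonant $x$ we have $|\int_0^te^{isx}\dt s|\ge t\cos1$. Under $\chi_2\,dv$, the variable $\omega\cdot v$ has density at least $c/|\omega|$ on an interval $[-c|\omega|,c|\omega|]$. The resonant fraction of this interval is at least $c\min\{1,(t|\omega|)^{-1}\}$, from the points near $0$. It is also at least $c\tau/t$, by periodicity. So the main term is at least $c\int|\widehat f|^2m_t$, with $c$ independent of $t$ and $\epsilon$.

\textbf{Step 4: The error.} Because $\alpha>1$,
\begin{equation}\label{eq:sum}
\int_0^t\!\!\int_0^t\langle(s-s')\omega\rangle^{-\alpha}\dt s\dt s'\le t\Big(\tau+2\int_0^t\langle s\omega\rangle^{-\alpha}ds\Big)\le Cm_t(\omega).
\end{equation}
By Lemma~\ref{lem:kernel}, the terms $q_{s,s'}$ contribute at most $C\epsilon\int|\widehat f|^2m_t$ in absolute value. Choose $\epsilon$ small.
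\end{proof}

\begin{lemma}[From a square to the token law]\label{lem:box}
There is a constant $R_0$ with the following property. For $p\in\mathcal P$ and any multiple $\psi$ of $\tilde\phi$, let $\Delta$ be the norm of $\phi(u)-\psi(\lambda u+\theta w)$ in $L^2([-R_0,R_0]^2)$. Then, for $i\ne j$,
\[
\E|\phi(X_i^\top AX_j)-\psi(X_i^\top\tilde AX_j)|^2\le C\Delta^2 .
\]
\end{lemma}

\begin{proof}
If $\sigma_2(G)\ge\kappa/4$, then
\begin{equation}\label{eq:dens}
\E\big[(1+|X_i|^2|X_j|^2)\,f(X_i^\top GX_j)^2\big]\le C\|f\|_{L^2(\R)}^2 .
\end{equation}
Indeed, the weighted token density is dominated by a multiple of an isotropic Gaussian density. For Gaussian tokens, $X_i^\top GX_j$ has conditional density at most $C/|GX_j|$ given $X_j$, and $\E|GX_j|^{-1}\le C$. In particular, if $f$ is constant on each side of $[-x,x]$, then $\E f(X_i^\top GX_j)^2\le C\int_{-x-1}^{x+1}f^2$.

We have $|\tilde A|^2=\lambda^2|A|^2+\theta^2\ge\kappa^2/4$. So there is $\theta_0>0$ such that $\theta<\theta_0$ implies $|\lambda|\ge c$ and $|\theta/\lambda|\le\min\{1,\kappa/4\}$.

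Suppose first that $\theta\ge\theta_0$. For large $R_0$, a change of variables gives $\iint_{[-2,2]^2}|\phi(u)-\psi(u')|^2\le C\Delta^2$. Then $\phi$ and $\psi$ are both within $C\Delta$, in $L^2[-2,2]$, of the mean of $\psi$ on $[-2,2]$. The claim follows from the first paragraph.

Now let $\theta<\theta_0$. Put $\vartheta=\theta/\lambda$ and $\psi_1(u)=\psi(\lambda u)$, and take $R_0\ge3+1/|\lambda|$. The function $n(s)=\|\psi_1(\cdot+\vartheta s)-\psi_1\|_{L^2(\R)}$ is subadditive. Comparing two values $w,w'\in[-2,2]$ in the definition of $\Delta$ gives $\int_{-3}^3n^2\le C\Delta^2$. Averaging $n(s)\le n(s')+n(s-s')$ over $|s'|\le1$ then gives $n(s)\le C\Delta$ for $|s|\le2$. Hence $\bar\psi(u)=\frac12\int_{-1}^1\psi_1(u+\vartheta w)\,dw$ satisfies
\[
\|\phi-\bar\psi\|_{L^2[-R_0,R_0]}+\|\bar\psi-\psi_1\|_{L^2(\R)}+\|\vartheta\bar\psi'\|_{L^2(\R)}\le C\Delta .
\]
With $u=X_i^\top AX_j$ and $w=X_i^\top BX_j$, write
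\[
\phi(u)-\psi_1(u+\vartheta w)=(\phi-\bar\psi)(u)-w\int_0^1\vartheta\bar\psi'(u+s\vartheta w)\,ds+(\bar\psi-\psi_1)(u+\vartheta w).
\]
Apply the first paragraph to each term, with $G=A+s\vartheta B$ and $s\in[0,1]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coer}}\label{app:coer}

Write $\gamma=\gamma(\delta)\le\sqrt2$. Let $\mathcal I=\{1\}$ under (U) and $\mathcal I=[b,1/b]$ under (S). We first prove a local estimate. For every $p^\circ\in\mathcal P$ and $z_*\in\R^2$ there are an open disc $\cZ_*$ about $z_*$ and constants $C,R$ such that
\begin{equation}\label{eq:local}
\min_{c_*\in\mathcal I}\ \|\phi(u)-c_*\tilde\phi(\lambda u+\theta w)\|_{L^2(\cZ_*)}\le C(\eps_R/\gamma+\delta^\beta)
\end{equation}
for all $p$ near $p^\circ$ and all $\tau,\delta$. Steps 1--3 treat Case I.

\paragraph{Step 1: Isolating one pair.} Take $X^\circ$ from Lemma~\ref{lem:turn} for $(p^\circ,z_*)$. For $X$ near $X^\circ$ and $p$ near $p^\circ$, the scores of token $1$ against tokens $j\ge3$ are saturated in both models, and tokens $4,\dots,N$ receive equal weights. By (iii) there is a smooth vector field $\ell(X)\in\R^k$ near $X^\circ$ with $\ell^\top X_2=1$ and $\ell^\top X_3=\ell^\top\sum_{j\ge4}X_j=0$. Thus
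\begin{equation}\label{eq:isolate}
\ell(X)^\top H(X)_1=(W_g-W_{\tilde g})(X)_{12}=h(z(X)),
\end{equation}
where, with $\phi=\phi(u)$ and $\tilde\phi=\tilde\phi(\lambda u+\theta w)$,
\[
h=\frac{\phi-\tilde\phi}{N-1}\ \text{ under (U)},\qquad
h=\frac{\tilde m\phi-m\tilde\phi}{(\phi+m)(\tilde\phi+\tilde m)}\ \text{ under (S)}.
\]
Here $m=\sum_{j\ge3}g(X_1,X_j)$ and $\tilde m=\sum_{j\ge3}\tilde g(X_1,X_j)$ do not depend on $X$ near $X^\circ$. In both cases $h$ is bounded in $C^\beta$, and $|h|\ge c|\phi-c_*\tilde\phi|$ for some $c_*\in\mathcal I$. It remains to bound $h$ in $L^2$ near $z_*$.

\paragraph{Step 2: Small steps.} Choose $\Lambda$ so that Lemma~\ref{lem:escape} applies with $t_1=T$. Apply Lemma~\ref{lem:avg} on a small ball $\Omega'\subset\Omega$, and decrease $t_0\le T$ so that \eqref{eq:isolate} holds on $\Phi_s(\Omega')$ for $s\le t_0$. Let $\chi_0$ be a smooth cutoff supported in $\cZ$ and equal to one near $z_*$, and put $f=\chi_0h$.

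By \eqref{eq:isolate}, $f(z(\Phi_sX))$ is the inner product of $H(\Phi_sX)$ with a vector that is bounded and Lipschitz in $s$. Summation by parts gives, on $\Omega'$ and for $t\le t_0$,
\begin{equation}\label{eq:abel}
\Big|\int_0^tf(z(\Phi_sX))\dt s\Big|\le C|I_t(X)|+C\int_0^t|I_s(X)|\dt s .
\end{equation}
Suppose $\tau\le\tau_1:=\min\{\tau_0,t_0/2\}$, and pick $t\in\TT\cap[t_0/2,t_0]$. Lemmas~\ref{lem:escape}(a) and~\ref{lem:avg} yield $\int|\widehat f|^2m_t\le C\eps_R^2$. For $|\omega|\le1/\delta$ we have $m_t(\omega)\ge c(\tau+\delta)$. Since $f$ has bounded support and bounded $C^\beta$ norm, $\int_{|\omega|>1/\delta}|\widehat f|^2\le C\delta^{2\beta}$. Hence
\[
\|f\|_2^2\le C\eps_R^2/(\tau+\delta)+C\delta^{2\beta},
\]
which proves \eqref{eq:local} for $\tau\le\tau_1$.

\paragraph{Step 3: Large steps.} For $\tau>\tau_1$, repeat Step 1 with a larger $\Lambda$, for which Lemma~\ref{lem:escape}(b) applies with $t_1=\tau_1$. By \eqref{eq:isolate}, $h\circ z$ has $L^2$ norm at most $C\eps_R$ near the new $X^\circ$. The map $z$ is a submersion there, uniformly for $p$ near $p^\circ$. So $h$ has $L^2$ norm at most $C\eps_R$ near $z_*$. This completes the proof of \eqref{eq:local} in Case I.

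\paragraph{Step 4: Two tokens.} In Case II, choose $e$ so that $Ae,Be$ are independent and $e^\top Ae$, $e^\top\tilde Ae$ are nonzero. A generic $e$ has these properties. Let $X_2^\circ=\Lambda e$, and choose $X_1^\circ=O(1/\Lambda)$ with $z(X^\circ)=z_*$. Then $z$ is a submersion at $X^\circ$, and \eqref{eq:isolate} holds with $\ell=X_2/|X_2|^2$. As in \eqref{eq:abel}, Lemma~\ref{lem:escape}(a) bounds $\int_0^th(z(\Phi_sX))\,ds$ by $C\eps_R$ in $L^2$ near $X^\circ$, for all $t$ up to some $t_0>0$.

Take $\varphi\in C_c^\infty(0,t_0)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. The function $s\mapsto h(z(\Phi_sX))$ is bounded in $C^\beta$, so
\[
h(z(X))=\int\delta^{-1}\varphi(s/\delta)\,h(z(\Phi_sX))\,ds+O(\delta^\beta).
\]
After one integration by parts, the integral has $L^2$ norm at most $C\eps_R/\delta$. This gives \eqref{eq:local}.

\paragraph{Step 5: Patching.} Fix $p^\circ$ and cover the square $[-R_0,R_0]^2$ by finitely many discs $\cZ_*$ centered in it. Since $\tilde\phi\ge b$, the constants $c_*$ of two overlapping discs differ by at most $C(\eps_R/\gamma+\delta^\beta)$. The union of the discs is connected. So \eqref{eq:local} holds on the whole square, with a single $c_*$, for all $p$ near $p^\circ$. By compactness of $\mathcal P$, and since $k$ takes finitely many values, one pair $(C,R)$ works for all $p$.

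Lemma~\ref{lem:box} now bounds $\E|(g-c_*\tilde g)(X_i,X_j)|^2$ for every $i\ne j$. The weights are Lipschitz functions of the activation values, and $W_{c_*\tilde g}=W_{\tilde g}$. Therefore $\cL(g,\tilde g)\le C(\eps_R/\gamma+\delta^\beta)$. Return to dimension $d$. The lower bound in Assumption~\ref{as:X} and the first inequality of Lemma~\ref{lem:mom} give
\[
\eps_R^2\le Cd^{-1}\,\E\big[\one_{\{|XO|\le R\}}|\Phi^g_T(X)-\Phi_T^{\tilde g}(X)|^2\big].
\]
This proves the inequality. For the last assertion, let $\delta\to0$. The weights are continuous functions of $XO$, which has full support, so $\cL(g,\tilde g)=0$ implies $W_g=W_{\tilde g}$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:est}

Write $\delta=\delta_M$ and $\gamma=\gamma(\delta_M)$. By \eqref{eq:balance}, and since $\gamma\ge\delta$ and $\beta>2$,
\begin{equation}\label{eq:small}
(M\delta)^{-1/2}+M^{-1}+\delta^{2\beta-1}\le C\gamma\delta^\beta .
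\end{equation}

\paragraph{Step 1: Cells.} The class $\cF$ has a $\delta^\beta$-net in the uniform norm with log-cardinality at most $C/\delta$ \cite{kt}. By covering the two $d\times r$ factors of $A$, we see that $\cA$ has a $(dM)^{-1}$-net in operator norm with log-cardinality at most $Crd\log(dM)\le C/\delta$. We take both nets inside their classes. For each pair $(\phi_\iota,A_\iota)$ of net points, let $g_\iota=g_{\phi_\iota,A_\iota}$ and
\[
\cG_\iota=\{g_{\phi,A_\iota}:\ \phi\in\cF,\ \|\phi-\phi_\iota\|_\infty\le\delta^\beta\}.
\]
Each cell is convex and lies within $C\delta^\beta$ of its center in the loss $\cL$. Call two cells \emph{distant} if $\cL(g_\iota,g_{\iota'})\ge K_0\delta^\beta$, where $K_0$ is a large constant. No constant $C$ in Steps 2 and 3 depends on $K_0$.

\paragraph{Step 2: Separating two distant cells.} Let $O$ be the basis associated with $A_\iota,A_{\iota'}$. Regard
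\[
P_g=\one_{\{|XO|\le R\}}\,d^{-1/2}\,\Phi_T^g(X)
\]
as an element of the Hilbert space of square-integrable functions of $X$. By Lemma~\ref{lem:coer},
\[
\|P_g-P_{\tilde g}\|\ge(K_0/C-C)\gamma\delta^\beta\qquad\text{for all }g\in\cG_\iota,\ \tilde g\in\cG_{\iota'} .
\]
Two activations of the same cell differ by a function $h$ with $\|h\|_\infty\le2\delta^\beta$. Interpolation with the $C^\beta$ bound gives $\|h\|_{C^1}\le C\delta^{\beta-1}$. Let $\bar g=\sum_l\pi_lg_l$ be a convex combination within a cell, and expand about $\bar g$ by Lemma~\ref{lem:basic}(c). The linear terms cancel, so
\[
\Big\|\sum_l\pi_lP_{g_l}-P_{\bar g}\Big\|\le C\delta^{2\beta-1}.
\]
By \eqref{eq:small}, for large $K_0$ the convex hulls of the images of the two cells are at distance at least $2s$, where $s=cK_0\gamma\delta^\beta$.

Let $\psi$ be the normalized point of least norm in the closure of the difference of these hulls. There is a threshold $\vartheta$ such that
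\[
\langle\psi,P_g\rangle\ge\vartheta+s\ \text{ on }\cG_\iota,\qquad\langle\psi,P_g\rangle\le\vartheta-s\ \text{ on }\cG_{\iota'} .
\]
The function $\psi$ is a limit of functions of the form $\one_{\{|XO|\le R\}}\Gamma(XO)X$. By Lemma~\ref{lem:mom} and Fatou's lemma, $\E|\psi(X)|^2|X|^2\le Cd$. By Lemma~\ref{lem:basic}(a) and (B1), the statistic $\operatorname{tr}(\psi(X)^\top Y)$ therefore has variance at most $C$. Its mean is $\langle\psi,P_{g_\star}\rangle$.

\paragraph{Step 3: The tests.} Split the sample into $n=\lceil C_1/\delta\rceil$ equal blocks, discarding any remainder, and take the median of the block means of this statistic. Cell $\iota$ wins if the median exceeds $\vartheta$, and otherwise $\iota'$ wins. By the inequalities of Chebyshev and Hoeffding, the median is within $C\sqrt{n/M}\le C\gamma\delta^\beta$ of the mean, except with probability $e^{-n/8}$. Fix $C_1$ so that the number of cells times $e^{-n/8}$ is at most $e^{-1/\delta}$.

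Let $g_\star=g_{\phi_\star,A_\star}$, and let $\iota$ index net points nearest to $\phi_\star$ and $A_\star$. Then $g^\dagger=g_{\phi_\star,A_\iota}$ belongs to $\cG_\iota$. The score matrices of $g_\star$ and $g^\dagger$ differ by at most $|X|^2/(dM)$, and $\E|X|^6\le Cd^3$. This gives $\cL(g_\star,g_\iota)\le C\delta^\beta$. By Lemma~\ref{lem:basic}(c), it also gives $\|P_{g_\star}-P_{g^\dagger}\|\le C/M$ in every comparison involving $\iota$. So, for $K_0$ large, cell $\iota$ beats every distant cell with probability at least $1-e^{-1/\delta}$.

\paragraph{Step 4: The estimator.} Let $\widehat g_M$ be the center of the first cell that beats every cell distant from it. If there is no such cell, take any fixed element of $\cG$. On the event of Step 3, the selected cell is not distant from $\iota$, so $\cL(\widehat g_M,g_\star)\le(K_0+C)\delta^\beta$. The loss is bounded and $e^{-1/\delta}\le C\delta^{2\beta}$. The theorem follows.\qed

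\section{Appendix: lower bound proofs}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:atten}]
Write $h=h_\nu$. By \eqref{eq:bumps}, $h=h_1'$ for a function $h_1$ supported in $[1/2,1]$, and
\[
\|h_1\|_\infty\le Cc_0\delta^{\beta+1},\qquad\|h\|_\infty\le Cc_0\delta^\beta,\qquad\|h'\|_\infty\le C\delta^{\beta-1}.
\]

\textbf{Step 1: Reduction to a time integral.} It suffices to bound the expected squared difference in each of the $d$ output columns. Project onto the span of the corresponding coordinate vector and the row and column spaces of $A$. We may thus assume that the dimension is at most $2r+1$. By Assumption~\ref{as:X}, at the cost of a constant factor we may also assume that $X$ is an isotropic Gaussian.

The unperturbed trajectory is $X(s)=\Gamma_sX$, where $\Gamma_s$ is the deterministic matrix $\Gamma^a_s$ from the proof of Lemma~\ref{lem:escape}, with $a$ replaced by $1$ under (S). The event $|X|^2>1/\delta$ contributes at most $Ce^{-c/\delta}$, by Lemma~\ref{lem:basic}(a). On the ball of radius $C\delta^{-1/2}$, the field $F_{g_\nu}$ has Lipschitz constant at most $C(1+\|h'\|_\infty/\delta)\le C$. Each entry of $W_{g_\nu}-W_{g_0}$ is a fixed linear combination of the values $h(X_i^\top AX_j)$, $i\ne j$, up to an error $O(\|h\|_\infty^2)=O(c_0\gamma\delta^\beta)$. By Gr\"onwall's inequality, it is therefore enough to prove
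\begin{equation}\label{eq:target}
\E\Big|\int_0^th(u_s)\,X_l(s)\dt s\Big|^2\le Cc_0^2\gamma^2\delta^{2\beta},\qquad u_s:=X_i(s)^\top AX_j(s),
\end{equation}
for all $i\ne j$, all $l$ and all $t\in\TT$.

\textbf{Step 2: Case I.} Fix $s\ge s'$ and $\omega,\omega'\in\R$. Consider the quadratic form $Q(X)=\omega u_s-\omega'u_{s'}$. On the subspace of inputs $X=\Gamma_{s'}^{-1}y\,\xi^\top$, with $y\in\R^N$ fixed, it equals $q(y)\,\xi^\top A\xi$, where
\[
q(y)=\omega\,(\Gamma_{s-s'}y)_i(\Gamma_{s-s'}y)_j-\omega'y_iy_j .
\]
If $y$ is the $j$-th coordinate vector, Lemma~\ref{lem:basic}(a) gives $|q(y)|\ge c(s-s')|\omega|$. If $y=\one$, then $|q(y)|\ge|\omega-\omega'|-C(s-s')|\omega|$. So one of these two choices has $|q(y)|\ge c\Theta$, where
\[
\Theta:=|\omega-\omega'|+(s-s')(|\omega|+|\omega'|).
\]
The matrix $\Gamma_{s'}$ has a bounded inverse, $\sigma_5(A+A^\top)\ge\kappa$, and restricting a form to a subspace cannot increase its singular values. Hence $Q$ has at least five eigenvalues of modulus at least $c\Theta$.

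Let $\lambda_m$ be the eigenvalues of $Q$ in coordinates in which $X$ is standard Gaussian. Diagonalizing $Q$ shows that, for any quadratic form $P$ with bounded coefficients,
\[
|\E\,P(X)e^{iQ(X)}|\le C\prod_m(1+4\lambda_m^2)^{-1/4}\le C(1+\Theta)^{-5/2}.
\]
Take $P=X_l(s)^\top X_l(s')$. By Fourier inversion and the symmetry of $\Theta$ in $\omega,\omega'$,
\[
|\E\,h(u_s)h(u_{s'})P|\le C\iint\frac{|\widehat h(\omega)||\widehat h(\omega')|}{(1+\Theta)^{5/2}}\,d\omega\,d\omega'
\le C\int|\widehat h(\omega)|^2\langle(s-s')\omega\rangle^{-3/2}d\omega .
\]
Sum over $s,s'$ as in \eqref{eq:sum}. The left side of \eqref{eq:target} is then at most
\[
C\int|\widehat h|^2(\tau+|\omega|^{-1})\,d\omega\le C\big(\tau\|h\|_2^2+\|h\|_2\|h_1\|_2\big)\le Cc_0^2(\tau+\delta)\delta^{2\beta}.
\]

\textbf{Step 3: Case II.} Here $\dot X_1=aX_2$ and $\dot X_2=aX_1$. Since $A$ is symmetric positive semidefinite,
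\[
\dot u=a(X_1^\top AX_1+X_2^\top AX_2)\ge2a|u|,\qquad\ddot u=4a^2u .
\]
Thus $\dot u\ge a$ and $|\ddot u|\le4$ whenever $u\in[1/2,1]$. Write $h(u)=\dot u^{-1}\frac d{ds}h_1(u)$ and integrate by parts. The integral in \eqref{eq:target} is at most $C\|h_1\|_\infty|X|\le Cc_0\delta^{\beta+1}|X|$ in norm, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta=\delta_M$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{tsy}, there are $\nu^0=0,\nu^1,\dots,\nu^n$, with $n\ge2^{\bar K/8}$, at mutual Hamming distance at least $\bar K/8$. The corresponding functions satisfy $\|h_\nu-h_{\nu'}\|_2\ge cc_0\delta^\beta$.

Write $u_{1j}=X_1^\top AX_j$, and project the tokens onto the span of the row and column spaces of $A$. Restrict $X_1$ to a bounded set of volume at least $c$ on which $|A^\top X_1|\ge c$. Assumption~\ref{as:X} then shows that $u_{12}$ has density at least $c$ on $[-2,2]$. For $N\ge3$, it also shows that $(u_{12},u_{13})$ has density at least $c$ on $[-2,2]^2$. Under (U), the weight $W_{12}$ equals $(a+h_\nu(u_{12}))/(N-1)$. Under (S), on the event $u_{13}>1$, the ratio $W_{12}/W_{13}$ equals $1+h_\nu(u_{12})/a$, and this ratio is a Lipschitz function of the weights. In both cases,
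\[
\cL(g_\nu,g_{\nu'})\ge c\|h_\nu-h_{\nu'}\|_2\ge cc_0\delta^\beta .
\]

By (B2), Lemma~\ref{lem:atten} and \eqref{eq:balance}, the laws of the sample satisfy
\[
D_{\rm KL}(\mathbb P_\nu\,\|\,\mathbb P_0)\le CM\big(c_0^2\gamma^2\delta^{2\beta}+e^{-c/\delta}\big)\le Cc_0^2/\delta+CMe^{-c/\delta}.
\]
Since $\delta\le M^{-1/(2\beta+3)}$, this is at most $\frac1{16}\log n$ when $c_0$ is a small constant and $M\ge M_0$. Fano's method \cite[Theorem 2.5]{tsy} states that, for $2s$-separated hypotheses obeying this divergence bound, every estimator has error at least $s$ with probability at least an absolute constant under one of them. Taking $s=cc_0\delta^\beta$ completes the proof.
\end{proof}

\end{document}
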